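# Combining cohorts can uniformly improve power in two-stage association studies without losing protection against an aberrant cohort

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage case-control study limits false positives caused by systematic error in any one of its four cohorts. Liley showed that discovery controls can be re-used at the replication stage without changing the overall type-1 error rate. That method gives up all protection against error in the discovery controls, and its gain in power was demonstrated numerically for particular designs.

This paper shows that the protection can be kept. In the usual normal model, an explicit procedure is constructed which has all the single-cohort error bounds of the standard method and is strictly more powerful, for every set of sample sizes and every non-zero effect.

The same procedure is asymptotically uniformly most powerful. If the discovery and replication thresholds satisfy $\alpha\le\beta$, no two-stage procedure with these error bounds exceeds its power by more than $O(1/\sqrt{\log(1/\beta)})$, uniformly over designs and effects. A matching lower bound shows that this rate is the best possible.

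The smallest detectable effect is also determined. The standard method can need up to twice as many replication samples to reach it. A simple variant requiring four p-values has the same error bounds and asymptotic optimality.

## Introduction

In a genome-wide association study (GWAS), variants selected in a discovery sample are usually re-tested in new cases and controls. A joint analysis of the two stages is efficient [2], but a genotyping artefact in a single cohort can drive it. Requiring separate significance in the replication sample guards against this, at a cost in power.

Liley [1] proposed recovering some of that power by pooling the two control cohorts. The main theoretical result of [1] is that one adjusted threshold conserves the type-1 error rate when all cohorts are sound. The worst-case rate rises to 1 if the discovery controls are aberrant, and no general power inequality is proved. This leaves open whether sharing samples can always improve on the standard method with its error bounds intact, and how large the improvement can be. Both questions are answered here.

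Related work treats different problems. With a single treated group, borrowing external controls cannot increase power under strict error control if a uniformly most powerful test exists [3]. Gains are possible when the bias is bounded [4]. Here the bias is unbounded and its location is unknown. Second control or case groups are an established check on hidden bias [5, 6]. Recent replicability methods gain power by learning from many variants together [7], whereas the guarantees below hold for each variant separately.

Three earlier ideas are used. Requiring several tests to reject together is the intersection-union principle [8]. Uniform improvement of such tests by altering the rejection region follows Berger [9] and Liu and Berger [10]. Enlarging the region is not an option here, since the overall error rate must also be conserved. Finally, measuring a test by its largest shortfall from the power envelope at small significance levels follows Oosterhoff [11].

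## Results

### Overview of method

Let $C_0,C_1$ be the discovery controls and cases, and $C_0',C_1'$ the replication controls and cases, with sizes $n_0,n_1,n_0',n_1'$. We work throughout in the normal approximation used in [1]. The rescaled allele frequencies $X_0,X_1,X_0',X_1'$ at a variant are independent normal variables, with means $\mu_0,\mu_1,\mu_0',\mu_1'$ and variances $1/n_0,1/n_1,1/n_0',1/n_1'$.

Under $H_0^\cap$ the four means are equal. A single cohort is *aberrant* if its mean is arbitrary and the other three agree. At a true association of size $\theta$, we have $\mu_0=\mu_0'$ and $\mu_1=\mu_1'=\mu_0+\theta$.

Five z-scores are used. Each score $z_i$ is a difference of pooled means divided by its standard deviation $\sigma_i$, and has two-sided p-value $p_i$.

| Score | Cases | Controls |
|---|---|---|
| $z_d$ | $C_1$ | $C_0$ |
| $z_r$ | $C_1'$ | $C_0'$ |
| $z_m$ | $C_1\cup C_1'$ | $C_0\cup C_0'$ |
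| $z_s$ | $C_1'$ | $C_0\cup C_0'$ |
| $z_t$ | $C_1\cup C_1'$ | $C_0'$ |

For a numerical threshold $u$, write $z_u=\Phi^{-1}(1-u/2)$. Fix $\alpha,\beta\in(0,0.1]$ and $\gamma\in(0,1]$.

**Method A**, the standard method, declares a hit if $p_d<\alpha$, $p_r<\beta$, $p_m<\gamma$ and the three signs agree. Its error rate under $H_0^\cap$ is denoted $P_0$, and satisfies $P_0\le\alpha\beta/2$.

**Method B** [1] replaces $p_r<\beta$ by $p_s<\beta^*$, with $\beta^*$ chosen to conserve $P_0$. (Method C of [1] needs $C_0'$ to be genotyped at every variant and loses a further error bound. It is not considered here.)

**Method D**, the simpler of the two new methods, declares a hit if all five signs agree and
$$p_d<\alpha,\qquad p_s<\beta-P_0,\qquad p_t<\beta-P_0,\qquad p_m<P_0 .$$
The association must therefore survive the removal of either discovery cohort.

**Method E**, the main construction, is defined by equations (2)–(4) in the methods section. It tightens the replication threshold of method A where the four cohorts fit a true association poorly. The error saved is spent on a slightly looser threshold elsewhere, and on hits of the kind found by method D.

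### General properties

A *procedure* $\psi$ is any measurable function of the differences between the four observations, giving the probability of declaring a hit. It is *valid* if it vanishes when $p_d\ge\alpha$ and obeys the bounds in the first row of Table 1. A valid procedure needs no more genotyping than method A.

**Table 1.** Upper bounds on type-1 error rates, by aberrant cohort. The entries for A are exact suprema. Those for B are as tabulated in [1].

| | None | $C_0$ | $C_0'$ | $C_1$ | $C_1'$ |
|---|---|---|---|---|---|
| A | $P_0$ | $\beta/2$ | $\alpha/2$ | $\beta/2$ | $\alpha/2$ |
| B | $P_0$ | $1$ | $\alpha$ | $\beta^*$ | $\alpha$ |
| D, E | $P_0$ | $\beta/2$ | $\alpha/2$ | $\beta/2$ | $\alpha/2$ |

Write $\pi_\psi(\theta)$ for power, and define the *shortcoming* of $\psi$ as
$$S(\psi)=\sup_{\theta\ne0}\ \sup_{\psi'\text{ valid}}\{\pi_{\psi'}(\theta)-\pi_\psi(\theta)\}.$$
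The competitor $\psi'$ may thus be chosen with knowledge of $\theta$.

**Theorem 1.** *There is an absolute constant $K$ such that, for all sample sizes and all thresholds as above:*

1. *method E is valid, with error rate exactly $P_0$ under $H_0^\cap$;*
2. *$\pi_E(\theta)>\pi_A(\theta)$ for every $\theta\neq0$;*
3. *$S(E)\le \alpha/2+K/z_\beta$.*

Since $z_\beta\sim\sqrt{2\log(1/\beta)}$, part 3 gives the rate in the abstract. No procedure has a better uniform rate, even if it is not required to dominate method A.

**Theorem 2.** *There is an absolute constant $K'>0$ with the following property. For every sufficiently small $\beta$, with $\alpha=\beta$ and $\gamma=1$, there are sample sizes for which every valid $\psi$ has $S(\psi)\ge K'/z_\beta$.*

The proof of Theorem 1 gives $K=10^5$, so part 3 is informative only asymptotically. Method D has a small constant, although it is not guaranteed to dominate method A.

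**Proposition 3.** *Method D is valid, and $S(D)\le(\alpha+\beta)/2+1.02/z_{2\beta}$.*

### Detectable effect sizes

Set
$$\theta^*=\max\{\sigma_dz_\alpha,\ \sigma_sz_\beta,\ \sigma_tz_\beta,\ \sigma_mz_{P_0}\}.$$

**Corollary 4.** *Fix $\epsilon\in(0,1)$ and let $\alpha,\beta\to0$, with $\gamma$ and the sample sizes varying arbitrarily.*

1. *Every valid procedure has power tending to 0 when $|\theta|\le(1-\epsilon)\theta^*$.*
2. *Methods D and E have power tending to 1 when $|\theta|\ge(1+\epsilon)\theta^*$.*
3. *The corresponding boundary for method A is $\max(\theta^*,\sigma_rz_\beta)$.*
4. *The conclusion of part 1 also holds for method B, provided that $\theta^*$ is attained by a term other than $\sigma_tz_\beta$.*

Part 4 applies, for instance, whenever $\sigma_t\le\sigma_s$. In such designs, method B obtains no reduction of the boundary below $\theta^*$ in return for abandoning the bound for $C_0$.

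Since $\sigma_r^2<\sigma_s^2+\sigma_t^2$, the boundary for method A is at most $\sqrt2\,\theta^*$. This factor is approached when $\alpha=\beta$, $n_0'=n_1'$ and the discovery cohorts are much larger than the replication cohorts. Method A then needs twice as many replication samples as D or E, and its shortcoming tends to 1.

### Recommended applications

#### Assumptions

The power results assume that the two case cohorts represent the same population, and likewise the two control cohorts. The error bounds allow any one cohort to be aberrant, by any amount. That cohort may differ between variants.

#### Conventional GWAS

Method D is most useful when replication is the limiting stage. Take
$$(n_0,n_1,n_0',n_1')=(20000,20000,2000,2000),\qquad(\alpha,\beta,\gamma)=(5\times10^{-6},\,5\times10^{-4},\,1).$$
Let $\theta=0.11$, corresponding to an odds ratio near 1.3 at minor allele frequency 0.1. Direct bounds (see methods section) give
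$$\pi_A<0.50,\qquad \pi_B<0.67,\qquad \pi_D>0.78 .$$
Here method D is more powerful than method B while also restoring the error bound for $C_0$.

## Discussion

Under the error bounds of Table 1, the standard replication rule can be uniformly improved in every design. A single improvement also attains the best possible order of shortcoming. Method E serves to prove these facts: its constants were chosen for ease of proof, and its gain at conventional thresholds may be very small. Uniformly improved tests can also have unappealing rejection regions [12], so method D is the natural choice in applications.

The results concern the normal model without covariates. The quantities conserved under aberrance are worst-case error rates, and the rate at a particular finite aberrance may exceed that of method A. Method A also keeps its bound when both discovery cohorts are aberrant together. It is shown below that any valid procedure with a smaller detection boundary must give up this last property.

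## Methods

### Definitions

Write $a=z_\alpha$, $b=z_\beta$, $Q=1-\Phi$, $\varphi=\Phi'$ and $\zeta_i=\mathbb Ez_i$. At a true association, $\zeta_i=\theta/\sigma_i$. The subscript $\cap$ denotes calculation under $H_0^\cap$. For a region $R$ of the space of contrasts, write $\pm R=R\cup(-R)$.

We use the standard facts that $\varphi(x)/Q(x)$ is increasing, that it lies between $x$ and $x+1/x$ for $x>0$, and that $Q(x)\le\frac12e^{-x^2/2}$ for $x\ge0$. In particular,
$$x-x'\le \frac{\log\{Q(x')/Q(x)\}}{x'}\qquad(0<x'<x).\tag{1}$$

Define positive numbers $\kappa,\omega$ and a contrast $\xi$ by
$$\kappa^2=\frac{\sigma_r^2}{\sigma_m^2}-1,\qquad \omega^2=\frac{\sigma_r^2}{\max(\sigma_s^2,\sigma_t^2)}-1,\qquad z_m=\frac{z_r+\kappa\xi}{\sqrt{1+\kappa^2}} .$$
Let $y$ be the unit-variance contrast uncorrelated with $z_r$ and $z_m$. Its sign does not affect the procedure. The variables $z_r,\xi,y$ are independent with unit variance, and $\mathbb Ey=0$ at every true association (Appendix 1.1).

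Define constants by
$$\begin{gathered}\tau=\frac{\omega}{4\kappa},\qquad \xi_0=\frac{12}{\tau},\qquad h=\min\Big(\frac1b,\frac{\omega}{20}\Big),\qquad f=Q(b)-Q(b+h),\\ Q(b_-)=Q(b)+\frac f{200},\qquad Q(b_+)=\frac f{200}.\end{gathered}\tag{2}$$
Then $0<b_-<b<b_+$. Also $b-b_-\le h$, because $\varphi$ decreases on $(0,\infty)$. Define regions
$$\begin{aligned}
\Omega&=\{z_d>a+1,\ \xi>\xi_0,\ |y|>\tau\xi\},\\
W&=\{\xi>10\xi_0,\ |y|\le\tau\xi\},\\
F&=\Omega\cap\{b<z_r\le b+h\},\\
G&=\{z_d>a,\ \xi>\xi_0,\ b_-<z_r\le b\},\\
J&=W\cap\{z_d>a,\ z_r>0,\ z_s>b_+,\ z_t>b_+\},\\
\mathcal A_1&=\{z_d>a,\ z_r>b\},\qquad \mathcal E_1=(\mathcal A_1\setminus F)\cup G\cup J.
\end{aligned}\tag{3}$$
Method A declares a hit on $\pm\mathcal A$, where $\mathcal A=\mathcal A_1\cap\{z_m>z_\gamma\}$.

Removing $F$ lowers the error rate under aberrance. Adding $G$ more than restores the power lost, and adding $J$ gives asymptotic optimality.

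### General type 1 error rate

Method E declares a hit on $\pm\mathcal E$, where $c$ is chosen so that
$$\mathcal E=\mathcal E_1\cap\{z_m>c\},\qquad {\Pr}_\cap(\mathcal E)=P_0/2.\tag{4}$$
Appendix 1.2 shows that such a $c>z_\gamma$ exists. Necessarily $c\le z_{P_0}$.

For $x\ge b$, put
$$\mathcal D_x=\{z_d>a,\ z_r>0,\ z_s>x,\ z_t>x,\ z_m>z_{P_0}\}.$$
Method D declares a hit on $\pm\mathcal D_x$ with $x=z_{\beta-P_0}$. The condition on $z_m$ bounds its error rate under $H_0^\cap$ by $P_0$.

### Type 1 error rates

#### Aberrance in $C_0'$ or $C_1'$

Here $z_d$ is standard normal and independent of $z_r$. Methods A, D and E all require $|z_d|>a$ and agreement in sign between $z_d$ and $z_r$. Their error rates are therefore at most
$$Q(a)\{\Pr(z_r>0)+\Pr(z_r<0)\}=\alpha/2.$$
Method A approaches this value as the aberrance grows.

#### Aberrance in $C_0$ or $C_1$

Exchanging $z_d$ and $z_r$ in the last argument gives the supremum $\beta/2$ for method A.

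For method D, assume by symmetry that $\zeta_m\ge0$. One of $z_s,z_t$ omits the aberrant cohort and is standard normal, so $\Pr(\mathcal D_x)\le(\beta-P_0)/2$. Also $\Pr(-\mathcal D_x)\le\Pr(z_m<-z_{P_0})\le P_0/2$. The total is at most $\beta/2$.

The bound for method E is proved in Appendix 1.3.

#### Aberrance in both discovery cohorts

Suppose a procedure has error rate at most $\beta/2$ whenever $\mu_0'=\mu_1'$. Compare a true association with the null distribution having $\zeta_r=0$ and the same means of $\xi$ and $y$. The Neyman–Pearson lemma bounds the power by $Q(b-|\theta|/\sigma_r)$. A valid procedure with this additional property therefore cannot improve on the boundary $\max(\theta^*,\sigma_rz_\beta)$ of method A.

### Numerical example

In the example, $a\approx4.565$, $b\approx z_{\beta-P_0}\approx3.481$, $z_{P_0}\approx6.07$, and
$$(\zeta_d,\zeta_r,\zeta_s,\zeta_t,\zeta_m)\approx(11,\ 3.479,\ 4.710,\ 4.710,\ 11.54).$$
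The condition on $z_r$ gives $\pi_A<0.50$. A union bound gives $1-\pi_D<2Q(1.229)+0.0003<0.22$.

For method B, the correlation of $z_d$ and $z_s$ is approximately $0.1946$. Under $H_0^\cap$, given any $z_d>a$, the event $z_s>4.29$ has probability at least $Q(3.47)>1.03\,\beta/2$. Given such values of both scores, $z_m$ has mean above 5 and variance below 1, so is positive with probability above 0.99. A threshold of 4.29 would thus give an error rate above $P_0$. Hence $z_{\beta^*}>4.29$, and $\pi_B\le\Pr_\theta(|z_s|>4.29)<0.67$.

## References

1. Liley J. Combining controls can improve power in two-stage association studies. *BMC Genetics* 19:89, 2018. arXiv:1702.02827.
2. Skol AD, Scott LJ, Abecasis GR, Boehnke M. Joint analysis is more efficient than replication-based analysis for two-stage genome-wide association studies. *Nature Genetics* 38:209–213, 2006.
3. Kopp-Schneider A, Calderazzo S, Wiesenfarth M. Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. *Biometrical Journal* 62:361–374, 2020.
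4. Yi Y, Zhang Y, Du Y, Ye T. Testing for treatment effect twice using internal and external controls in clinical trials. arXiv:2203.04194, 2022.
5. Rosenbaum PR. The role of a second control group in an observational study. *Statistical Science* 2:292–306, 1987.
6. Karmakar B, Doubeni CA, Small DS. Evidence factors in a case-control study with application to the effect of flexible sigmoidoscopy screening on colorectal cancer. *Annals of Applied Statistics* 14, 2020.
7. Liu Y, Lin X. A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211, 2026.
8. Berger RL. Multiparameter hypothesis testing and acceptance sampling. *Technometrics* 24:295–300, 1982.
9. Berger RL. Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means. *Journal of the American Statistical Association* 84:192–199, 1989.
10. Liu H, Berger RL. Uniformly more powerful, one-sided tests for hypotheses about linear inequalities. *Annals of Statistics* 23:55–72, 1995.
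11. Oosterhoff J. *Combination of One-Sided Statistical Tests.* Mathematical Centre Tracts 28, 1969.
12. Perlman MD, Wu L. The emperor's new tests. *Statistical Science* 14:355–381, 1999.

## 1 Appendices

### 1.1 Independent coordinates for the z-scores

Write $T_0=z_t$ and $T_1=z_s$, so that $T_j$ omits cohort $C_j$.

**Lemma 1.** *The contrasts $z_r,\xi,y$ are independent with unit variance. For a suitable sign of $y$, there are angles $\chi_0,\chi_1>0$ with $\chi_0+\chi_1<\pi/2$ for which the following hold. Put*
$$L_j=\xi\cos\chi_j+(-1)^jy\sin\chi_j,\qquad V_j=\xi\sin\chi_j-(-1)^jy\cos\chi_j,\qquad \omega_j=\kappa\sin\chi_j.$$

*(a) $z_d=\xi\cos\eta+y\sin\eta$ for some $\eta$ with $\cos\eta>0$.*

*(b) At a true association, $(z_r,\xi,y)$ has mean $\zeta_r(1,\kappa,0)$.*

*(c) With aberrance in $C_j$, it has mean $\delta(0,\cos\chi_j,(-1)^j\sin\chi_j)$, where $\delta$ is a positive multiple of $\mu_1-\mu_0$.*

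*(d) $T_j=(z_r+\omega_jV_j)/\sqrt{1+\omega_j^2}$, and $\min_j\omega_j=\omega<1$.*

*Proof.* Regard contrasts as vectors, with covariance as the inner product. Let $\bar X$ be the mean of all $n$ samples, let $\bar X'$ be the mean of the replication samples, and put $p=n_1'/(n_0'+n_1')$.

The contrasts among $X_0,\bar X',X_1$ form the plane orthogonal to $z_r$. This plane is spanned by $\bar X-X_0$ and $X_1-\bar X$, whose covariance is $1/n>0$. Call their standardised versions $L_0$ and $L_1$. The angle between them is acute.

The score $z_m$ is a positive multiple of
$$n_1(X_1-\bar X)+n_1'(X_1'-\bar X)=pn_0(\bar X-X_0)+(1-p)n_1(X_1-\bar X)+pn_0'(X_1'-X_0'),$$
and has correlation $\sigma_m/\sigma_r$ with $z_r$. Hence $\xi$ is a unit vector in the plane, strictly between $L_0$ and $L_1$. Let $\chi_j$ be its angle with $L_j$. This gives the stated form of $L_j$. Part (a) follows because $z_d$ is also a positive combination of $L_0$ and $L_1$.

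The covariance of a contrast with $z_m$ is proportional to the sum of its two case coefficients, and so is its mean at a true association. This gives (b). Its covariance with $L_j$ is proportional to its coefficient of $X_j$, which gives (c) in the same way.

In particular, $T_j$ is orthogonal to $L_j$. The contrasts $T_j,L_j,z_m$ are coplanar, since each depends only on $X_j$ and the two group means compared by $T_j$. Thus $T_j$ is the normalised component of $z_m$ orthogonal to $L_j$. As $\xi-L_j\cos\chi_j=V_j\sin\chi_j$, the formula in (d) follows.

Taking expectations at a true association gives $1+\omega_0^2=\sigma_r^2/\sigma_t^2$ and $1+\omega_1^2=\sigma_r^2/\sigma_s^2$. So $\min_j\omega_j=\omega$. Finally, $\omega<1$ because $\sigma_r^2<\sigma_s^2+\sigma_t^2$. ∎

From now on, $\chi,L,V,T$ without subscripts refer to an index with the smaller angle. Thus $\chi<\pi/4$, $\sin\chi=4\tau$, and $\tan\chi_j\le\cot\chi$ for both $j$.

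### 1.2 Method E is more powerful than method A

We first show that
$${\Pr}_\cap(\mathcal E_1,\ z_m>u)>{\Pr}_\cap(\mathcal A_1,\ z_m>u)\qquad\text{for all real }u.\tag{5}$$
On $F$, consider the map
$$(z_r,\xi,y)\mapsto\big(z',\ \xi+\tau/2,\ y-\operatorname{sgn}y\big),\qquad \Phi(z')-\Phi(b_-)=\frac{\Phi(z_r)-\Phi(b)}{200}.$$
It is injective, because $|y|>12$ on $F$. It has $z'\in(b_-,b]$ and lowers $z_d$ by at most 1, so its image lies in $G$. It increases $z_m$, because
$$z_r-z'\le2h\le\omega/10<\omega/8=\kappa\tau/2.$$
Since $|y|>\tau\xi>12$, it multiplies standard Gaussian measure locally by
$$\frac1{200}\exp\Big(|y|-\frac12-\frac{\tau\xi}2-\frac{\tau^2}8\Big)>\frac{e^{5.4}}{200}>1.$$

The set $F\cap\{z_m>u\}$ has positive measure, as is seen by taking $\xi$ large and $y\sin\eta\ge0$. Therefore $\Pr_\cap(G,\ z_m>u)>\Pr_\cap(F,\ z_m>u)$. As $G$ is disjoint from $\mathcal A_1$, this proves (5).

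The left side of (5) is continuous in $u$, exceeds $P_0/2$ at $u=z_\gamma$, and tends to 0. Hence (4) has a solution $c>z_\gamma$.

At a true association, the likelihood ratio against $H_0^\cap$ is $\exp(\zeta_mz_m-\zeta_m^2/2)$. For $R=\mathcal A$ or $R=\mathcal E$, it follows that
$$\begin{aligned}{\Pr}_\theta(\pm R)&=2e^{-\zeta_m^2/2}\,\mathbb E_\cap[\cosh(\zeta_mz_m);R]\\&=e^{-\zeta_m^2/2}\Big(P_0+2\int_0^\infty\zeta_m\sinh(\zeta_mu)\,{\Pr}_\cap(R,\ z_m>u)\,du\Big).\end{aligned}$$
For $u\le c$, the probability in the integrand equals $P_0/2$ for $\mathcal E$ and is at most $P_0/2$ for $\mathcal A$. For $u>c$, it is strictly larger for $\mathcal E$ by (5). The weight $\zeta_m\sinh(\zeta_mu)$ is positive when $\theta\neq0$ and $u>0$. This proves part 2 of Theorem 1. ∎

### 1.3 Method E with aberrance in $C_0$ or $C_1$

Let $C_j$ be aberrant. By symmetry take $\delta\ge0$ in Lemma 1(c), so that $0\le\zeta_d\le\delta$. The score $z_r$ is standard normal and independent of $(\xi,y,z_d)$. Put
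$$\Delta=\Pr(|z_d|\le a),\qquad U_1=\Pr(|\xi|>\xi_0),\qquad U_2=\frac{200}{f}\Pr(\pm J).$$
By (3),
$$\Pr(\pm\mathcal E)\le Q(b)(1-\Delta)-f\Pr(\Omega)+\frac f{200}(U_1+U_2).$$
Since $f\le Q(b)=\beta/2$, it is enough to prove
$$U_1+U_2\le200\{\Delta+\Pr(\Omega)\}.\tag{6}$$

We always have $U_1\le1$. Also $U_2\le2$, because $T_j$ is standard normal and $|T_j|>b_+$ on $\pm J$. If $\zeta_d\le a+2$, then $\Delta\ge Q(2)-Q(2a+2)>0.02$, and (6) holds.

Assume from now on that $\zeta_d>a+2$. We have
$$\Delta=e^{-\zeta_d^2/2}\int_{-a}^a\cosh(\zeta_dx)\varphi(x)\,dx\ge0.9\,e^{-\delta^2/2}.$$
Thus (6) will follow from
$$U_1\le e^{-\delta^2/2}+4\Pr(\Omega),\qquad U_2\le e^{-\delta^2/2}+8\Pr(\Omega).\tag{7}$$

**Bound on $U_1$.** If $\delta\le\xi_0/2$, then $U_1\le2Q(\xi_0-\delta)\le2Q(\delta)\le e^{-\delta^2/2}$.

If $\delta>\xi_0/2$, put $M=\max(\xi_0,\mathbb E\xi)\le2\delta$. Then $|\mathbb Ey|\ge4\tau\delta\ge2\tau M$ and $\tau M\ge12$. Conditionally on $\xi>\xi_0$:

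- $\xi>M+2$ has probability at most $2Q(2)$, since the normal hazard rate is increasing.
- $|y|\le\tau(M+2)$ has probability at most $Q(\tau M-2\tau)\le Q(11)$, by independence.
- $z_d\le a+1$ has probability at most $Q(1)$, since the conditioning stochastically increases $z_d$ by Lemma 1(a).

These probabilities sum to less than $1/2$, and $\Omega$ occurs if none of the three events does. Hence
$$\Pr(\Omega)\ge\tfrac12\Pr(\xi>\xi_0)\ge\tfrac14U_1.\tag{8}$$

**Bound on $U_2$.** If $\mathbb E\xi\ge\xi_0$, then (8) applies and gives $\Pr(\Omega)\ge1/4$. So $U_2\le2\le8\Pr(\Omega)$.

Otherwise $\delta\cos\chi_j<\xi_0$. On $W$ we then have
$$|\delta L_j|\le\xi_0\xi(1+\tau\cot\chi)\le\tfrac54\xi_0\xi,\qquad L\ge\xi(\cos\chi-\tau\sin\chi)>\xi/2.$$
With $k=5\xi_0/2$, this gives $|\delta L_j|\le kL$ and $L>2k$ on $J$. The likelihood ratio against $H_0^\cap$ is $\exp(\delta L_j-\delta^2/2)$, and $T$ is independent of $L$. Therefore
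$$\begin{aligned}\Pr(\pm J)&\le2e^{-\delta^2/2}\,Q(b_+)\,\mathbb E_\cap[e^{kL};L>2k]\\&=2e^{-\delta^2/2}\frac f{200}\,e^{k^2/2}Q(k)\le\frac f{200}e^{-\delta^2/2}.\end{aligned}$$
This proves (7) and completes part 1 of Theorem 1. ∎

### 1.4 Upper bounds on the shortcoming

Reversing all signs preserves validity, so it suffices to treat $\theta>0$.

**Lemma 2.** *For every valid $\psi$, every $\theta>0$ and every $x\ge b$,*
$$\pi_\psi(\theta)\le\min\{Q(b-\zeta_s),\ Q(b-\zeta_t),\ Q(z_{2P_0}-\zeta_m)\},\tag{9}$$
$$\pi_\psi(\theta)\le{\Pr}_\theta(\mathcal D_x)+\frac{\alpha+\beta}2+\frac{2\log\{1+Q(b)/Q(x)\}+\log3}{\sqrt{2\pi}\,z_{2\beta}}.\tag{10}$$

*Proof.* Let $(Z,\ell)$ be $(T_j,\beta/2)$ or $(z_m,P_0)$, and put $\zeta=\mathbb E_\theta Z>0$. In the first case, project the mean vector onto $L_j$. In the second, replace it by 0. By Lemma 1, this gives a null distribution under which $Z$ is standard normal and $\mathbb E\psi\le\ell$. The likelihood ratio of the true association against it is $\exp(\zeta Z-\zeta^2/2)$. The Neyman–Pearson lemma now gives (9).

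Suppose $Q(u)\le\ell$, and define $u'$ by $Q(u')=Q(u)+\ell$. Then $Q(u')\le\beta$, so $u'\ge z_{2\beta}$. The Neyman–Pearson lemma on the set $\{Z\le u\}$, followed by (1), gives
$$\mathbb E_\theta[\psi;Z\le u]\le{\Pr}_\theta(u'<Z\le u)\le\frac{\log\{1+\ell/Q(u)\}}{\sqrt{2\pi}\,z_{2\beta}}.$$
Apply this to $T_0$ and $T_1$ with $u=x$, and to $z_m$ with $u=z_{P_0}$.

Any remaining hit outside $\mathcal D_x$ has either $z_d<-a$, or both $z_r\le0$ and $T>b$. The first event has probability at most $\alpha/2$. On the second, $T-\sqrt{1+\omega^2}\,z_r>b$. This variable has mean 0 and variance $\omega^2<1$, so the probability is at most $\beta/2$. Summing gives (10). ∎

**Proof of Proposition 3.** Validity was shown in the methods section. Take $x=z_{\beta-P_0}$ in (10). Then $Q(b)/Q(x)\le1/0.95$, so the last term is below $1.02/z_{2\beta}$. ∎

**Proof of Theorem 1, part 3.** Since $c\le z_{P_0}$, a point of $\mathcal D_x\setminus\mathcal E$ lies outside $\mathcal E_1$. It therefore has $0<z_r\le b+h$, as well as $T>b$.

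Write $V_+=\max(V,0)$. Lemma 1(d) and the Cauchy–Schwarz inequality give $z_r^2+V_+^2>b^2$, and hence $z_r\ge b-V_+^2/b$. Given $(\xi,y)$, the independent variable $z_r$ is thus confined to an interval within $(0,2b]$ of length at most $(1+V_+^2)/b$.

*Case $h=1/b$.* Take $x=b_+$. By (1), $f\ge(1-e^{-1})Q(b)$, so $Q(b)/Q(x)\le400$. A point of $\mathcal D_x\setminus\mathcal E$ lies outside $J$, and hence outside $W$. There,
$$\xi\sin\chi=4\tau\xi\le480+4|y|,$$
so $V_+\le480+5|y|$. As $y$ is standard normal,
$${\Pr}_\theta(\mathcal D_x\setminus\mathcal E)\le\frac{1+485^2}{\sqrt{2\pi}\,b}<\frac{94000}{b}.$$

*Case $h<1/b$.* Now $\omega<20/b$. Take $x=b$. Since $\mathbb E_\theta V=\omega\zeta_r$,
$${\Pr}_\theta(\mathcal D_x\setminus\mathcal E)\le\frac1b\Big(2+\frac{400\zeta_r^2}{b^2}\Big)\sup_{z\le2b}\varphi(z-\zeta_r)<\frac{3000}{b}.$$
For the last step, bound the supremum by $\varphi(0)$ if $\zeta_r\le4b$, and by $\varphi(\zeta_r/2)$ otherwise.

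In both cases, substitute into (10). Using $b\le2z_{2\beta}$, which follows from (1), and $\beta/2\le1/b$, we obtain $S(E)\le\alpha/2+10^5/b$. ∎

**Proof of Corollary 4.** Part 1 follows from (9), the requirement $|z_d|>a$, and $z_{2P_0}/z_{P_0}\to1$.

For part 2, note that $z_{\beta-P_0}/b\to1$ and $\zeta_r\ge\min(\zeta_s,\zeta_t)/\sqrt2\to\infty$. Each condition of method D therefore holds with probability tending to 1. Since D is valid, Theorem 1 gives the same conclusion for E.

For part 3, the lower bound follows from part 1 and the condition $|z_r|>b$. The upper bound follows from a union bound, since $z_\gamma\le z_{P_0}$.

For part 4, method B requires $|z_d|>a$. It has error rate $P_0$ under $H_0^\cap$, so obeys the last bound in (9). It also requires $|z_s|>b$, because $\beta^*\le\beta$ [1]. These three facts cover every term of $\theta^*$ except $\sigma_tz_\beta$. ∎

### 1.5 Lower bound on the shortcoming

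This appendix proves Theorem 2. Different effect sizes reward spending type-1 error at different distances above the discovery threshold. We show that any valid procedure must underspend at one of these distances.

**The design.** Let $a=b$, $\gamma=1$, $n_1=n_1'$ and $n_0=n_0'=Nn_1$. Then
$$\xi=z_d,\qquad \kappa=1,\qquad P_0=2Q(b)^2,\qquad \sin^2\chi_1=\frac1{2N+1}.$$
With aberrance in $C_1$ and $\delta=b$, the mean of $(z_r,\xi,y)$ tends to $(0,b,0)$ as $N\to\infty$. Choose $N$ so that the total variation distance from this limiting distribution is at most $\beta/2$.

For a valid $\psi$, written as a function of $(z_r,\xi,y)$, put
$$w(x)=\frac2\beta\iint\psi(z,b+x,y)\varphi(z)\varphi(y)\,dz\,dy .$$
Validity and the choice of $N$ give $\int_0^\infty w\varphi\le2$.

Fix an integer $k$ with $\log k\ge338$. The intervals $(1/\lambda,2/\lambda]$, for $\lambda\in\{2,4,\dots,2^k\}$, are disjoint. One of them, $I=(1/\lambda,2/\lambda]$, therefore has $\int_Iw\varphi\le2/k$.

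Consider the true association with $\zeta_d=\zeta_r=b-\lambda$, where $b>2^k$. All limits below are as $b\to\infty$. They are uniform in $\psi$, since $\lambda$ ranges over a fixed finite set.

**The power of $\psi$.** Given $z_d>b$, the excess $x=z_d-b$ has density $q(x)=\varphi(x+\lambda)/Q(\lambda)$. The bounds on the normal hazard rate give
$$q\le6\lambda\varphi,\qquad \int_Iq\ge e^{-5/2}>\frac1{13},\qquad \int_0^\infty xq(x)\,dx\le\frac1\lambda.\tag{11}$$
Put $\Psi(u)=Q(z_{\beta u}-b+\lambda)$ for $0\le u\le2/\beta$. The Neyman–Pearson lemma, applied conditionally on $z_d$, gives
$$\pi_\psi\le\frac\beta2+Q(\lambda)\int_0^\infty\Psi(w)\,q .$$

The function $\Psi$ is increasing and concave, since its derivative $\frac\beta2\exp\{(b-\lambda)z_{\beta u}-(b-\lambda)^2/2\}$ is positive and decreasing. Uniformly on compact subsets of $(0,\infty)$, we have $z_{\beta u}=b-(\log u+o(1))/b$, and
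$$\Psi(u)=Q(\lambda)+\frac{\varphi(\lambda)}b\{\log u+o(1)\},\qquad \Psi'(u)=\frac{\varphi(\lambda)}{bu}\{1+o(1)\}.\tag{12}$$

Let $w_0=\lambda/k$ on $I$ and $w_0=\lambda$ elsewhere. By (11),
$$\int_0^\infty q\log w_0\le\log\lambda-26,\qquad \int_0^\infty\frac w{w_0}\,q\le6\int_0^\infty w\varphi+6k\int_Iw\varphi\le24.$$
Concavity gives $\Psi(w)\le\Psi(w_0)+\Psi'(w_0)w$. Since $\beta=o(1/b)$, we conclude that
$$\pi_\psi\le Q(\lambda)^2+\frac{Q(\lambda)\varphi(\lambda)}b\{\log\lambda-2+o(1)\}.\tag{13}$$

**A better valid procedure.** Put $v(x)=\frac12+\lambda e^{-\lambda x}$. Let $\psi'$ declare a hit on $\pm R$, where
$$R=\{z_d>b,\quad z_r>z_{\beta v(z_d-b)},\quad z_d+z_r>2b+b^{-2/3}\}.$$
For large $b$, this procedure is valid:

- Under $H_0^\cap$, the last condition bounds the error rate by $e^{-b^2-b^{1/3}}$. This is less than $P_0\sim e^{-b^2}/(\pi b^2)$.
- Since $z_r>0$ on $R$, the bound $\alpha/2$ holds with aberrance in a replication cohort.
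- With aberrance in a discovery cohort, $z_r$ is standard normal and independent of $z_d$. The density of $|z_d|$ on $(b,\infty)$ is at most $\varphi(0)+\varphi(b)<\frac12$. The error rate is therefore at most $\frac\beta2\,\mathbb E[v(|z_d|-b);|z_d|>b]\le\frac\beta2$.

The last condition in $R$ removes an area $O(b^{-4/3})$ from the region of the $(z_d,z_r)$ plane defined by the first two. It therefore costs $o(1/b)$ in power. As $\log v(x)\ge\log\lambda-\lambda x$, equations (11) and (12) give
$$\pi_{\psi'}\ge Q(\lambda)^2+\frac{Q(\lambda)\varphi(\lambda)}b\{\log\lambda-1-o(1)\}.$$
Subtracting (13) shows that, for all sufficiently large $b$,
$$S(\psi)\ge \frac{Q(2^k)\varphi(2^k)}{2b}.$$
This proves Theorem 2. ∎
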